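# On Packing a Submodular Knapsack of Unknown Capacity When New Items Keep Arriving

Claude

*Autonomous unpublished manuscript*

Suppose that the items of a knapsack problem with a monotone submodular objective become known one at a time, and that the capacity is unknown. We ask whether a good packing order can be maintained by *insertions alone*. A new item may be placed anywhere, but earlier items are never reordered, and the order has to approximate the optimum after every arrival.

Two assumptions are common when the capacity is unknown: the capacity is *reasonable*, i.e., at least the largest item weight, or items that do not fit may be *discarded*. Our main result is a deterministic insertion rule that, under both assumptions, always packs more than $\frac19$ of the optimum. We also determine when a constant factor is possible for arbitrary arrival orders. Deterministic rules need both assumptions, and even then cannot beat $\frac13$. Randomized rules need one of the two, and either one suffices.

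If the items arrive in order of non-decreasing weight, our deterministic rule, with a different parameter, achieves $\frac{3-\sqrt5}{4}>0.19$ for reasonable capacities without discarding. Consequently, every fixed instance has a deterministic packing order that attains this factor for all capacities with discarding. This answers a question of Münch, Raach and de Vries.

Keywords: *Submodular maximization, knapsack, unknown capacity, universal policy, online algorithms.*

## 1. Introduction.

Projects often have to be ranked before the budget for them is known. If the projects are partial substitutes, this leads to submodular maximization under an unknown knapsack capacity.

**Definition 1.** *An **instance** $(I,f,w)$ consists of a finite set $I$ of items, weights $w_i>0$, and a monotone submodular function $f\colon 2^I\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. We write $w(X)=\sum_{i\in X}w_i$, $f(i)=f(\{i\})$, $f(i\mid X)=f(X\cup\{i\})-f(X)$, and $I^B=\{i\in I\colon w_i\le B\}$.*

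**Definition 2.** *A **universal policy** is a permutation $N=(N_1,\dots,N_n)$ of $I$, and $N|_T$ is the order that it induces on $T\subseteq I$. For a capacity $B$, **packing without discarding** yields the longest prefix $K(N,B)$ of $N$ of weight at most $B$. **Packing with discarding** scans all of $N$, adds every item that still fits, and yields a set $E(N,B)\supseteq K(N,B)$.*

Münch et al. (n.d.) call a capacity *reasonable* if it is at least the largest item weight. They construct a universal policy that, for reasonable capacities and without discarding, matches the factor $\omega=0.357\ldots$ of the greedy algorithm of Wolsey (1982). For modular $f$, they also treat arbitrary capacities with discarding. That result rests on a consistency property (their Lemma 3): restricting their policy for $I$ to $I^B$ gives their policy for $I^B$. In other words, adding heavier items never reorders the lighter ones.

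This property is desirable in its own right. Think of a city that publishes a ranked list of sites for charging stations, to be funded once a grant of unknown size comes in. New sites are proposed while the city waits. An applicant can accept that a newcomer enters the list further up. It is harder to justify that two old applications trade places because a third one was filed. Since the grant can come at any time, every version of the list has to be good.

We therefore ask whether such consistency is possible for submodular functions, and for items that are added in any order. Greedy orders do not have it, because one new item can change the marginal values of all the others.

**Definition 3.** *Let the items arrive in the order $e_1,\dots,e_n$. Put $\tau(e_t)=t$, $I_t=\{e_1,\dots,e_t\}$ and $W_t=\max_{i\in I_t}w_i$. An **insertion rule** computes at each time $t$, knowing $f$ and $w$ only on $I_t$, a universal policy $N^t$ of $I_t$ with $N^t|_{I_{t-1}}=N^{t-1}$.*

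**Definition 4.** *Let $\mathrm{Opt}_t^B$ be a most valuable subset of $I_t$ of weight at most $B$. The capacity $B$ is **reasonable** at time $t$ if $B\ge W_t$. An insertion rule is **$\alpha$-robust** if, for every instance, arrival order, time $t$ and capacity $B$, the set packed according to $N^t$ has value at least $\alpha f(\mathrm{Opt}_t^B)$. We always specify whether discarding is allowed and whether only reasonable capacities count. For a randomized rule we use the expected value, where the instance, the arrival order, $t$ and $B$ are fixed in advance.*

Throughout, $\varphi=\frac{1+\sqrt5}{2}$, so that $\varphi^2=\varphi+1$.

### 1.1. Results.

Our main result is a deterministic insertion rule that is $\frac1{2+\varphi^4}$-robust for reasonable capacities with discarding, where $\frac1{2+\varphi^4}=0.112\ldots$. It uses $O(t)$ evaluations of $f$ at time $t$.

We complement it by deciding, in each of the four settings, whether deterministic and whether randomized rules can achieve a constant factor; see Table 1. Deterministic rules need *both* reasonable capacities and discarding, even for modular functions and even if all arrivals are known beforehand. With both assumptions they still cannot beat $\frac13$, so the factor $\omega$ for fixed instances is out of reach. We do not determine the best constants.

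| capacity | packing | deterministic rules | randomized rules |
|---|---|---|---|
| reasonable | with discarding | $\ge0.112$ (Thm. 2), $\le\frac13$ (Thm. 1) | $\ge\frac17$ (Thm. 4) |
| reasonable | without discarding | $0$ (Ex. 1) | $\ge\frac17$ (Thm. 4) |
| arbitrary | with discarding | $0$ (Ex. 2) | $\ge\frac1{24}$ (Thm. 5) |
| arbitrary | without discarding | $0$ (Ex. 3) | $0$ (Ex. 3) |

Table 1: Best robustness of insertion rules for monotone submodular functions and arbitrary arrival orders.

For arrivals in order of non-decreasing weight, we obtain the factor $\frac{3-\sqrt5}4=0.190\ldots$ for reasonable capacities without discarding (Theorem 3). Sorting a fixed instance by weight then gives a deterministic universal policy with this factor for arbitrary capacities with discarding (Corollary 1). Münch et al. (n.d.) left open whether any constant is possible in that setting.

### 1.2. Further related work.

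For fixed modular instances, the factor $\frac12$ is achieved by Navarra and Pinotti (2017) for reasonable capacities without discarding, and by Disser et al. (2017) for arbitrary capacities with discarding, where it is optimal. The algorithm of Disser et al. is the closest precursor of ours. It inserts the items by non-decreasing weight, puts so-called swap items in front, and puts any other item before the first item of lower density. Lines 4 and 5 of our Algorithm 1 adapt these two steps.

For fixed submodular instances with arbitrary capacities and discarding, Kawase et al. (2019) give a *randomized* universal policy with factor $0.11\ldots$. Klimm and Knaack (2022) give an *adaptive* policy with factor $\omega$.

For unit weights, the first $k$ items of an insertion rule form a solution to online submodular maximization with preemption (Buchbinder et al. 2015; Chan et al. 2017). In that problem, $k$ is known. Zhang et al. (2023) rank streaming items so as to maximize a sum of submodular functions with known budgets, whereas we require a guarantee for each capacity separately.

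We borrow several techniques. Comparing marginal values with geometrically spaced thresholds is the idea of the streaming algorithm of Badanidiyuru et al. (2014). The geometric sum in Lemma 1(iii) is the argument by which Kazemi et al. (2019) bound its memory. Example 1 is essentially the known hard instance for the removable online knapsack problem (Iwama and Zhang 2010). For that problem, Han et al. (2015) randomize between ordering by value and by density, as we do in Section 5.

### 1.3. Outline.

Section 2 contains the negative results, and Section 3 the deterministic insertion rule. Section 4 treats arrivals by weight and the consequence for fixed instances. Section 5 covers randomized rules. Two proofs are deferred to the Appendix.

## 2. Limits of insertion rules.

The final policy $N=N^n$ determines all earlier ones by $N^t=N|_{I_t}$. The first two examples show that no choice of $N$ works if one of the two assumptions is dropped. Hence they apply even to deterministic rules that know the future. Let $k\ge2$ be an arbitrary integer.

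**Example 1** (reasonable capacities, no discarding). *Let $f$ be modular and $B=1$. First an item $z$ of weight $1$ and value $1$ arrives, and then $k^2$ small items of weight $1/k^2$ and value $1/k$.*

*If $N_1=z$, then at the end we pack value $1$, while the optimum is $k$. Otherwise, let $e$ be the earliest arrival among the small items that precede $z$ in $N$. At time $\tau(e)$ the policy begins with $(e,z)$. We pack value $1/k$, while the optimum is at least $1$.*

The same instance shows that arbitrary *departures* of items cannot be handled deterministically, even with discarding. In the second case, let all items except $e$ and $z$ depart.

**Example 2** (arbitrary capacities, discarding). *Let $f$ be modular. First an item $y$ of weight $1$ and value $k$ arrives, then an item $z$ of weight $k^3$ and value $k^2$, and then $k^3$ unit items of weight $1$ and value $1$.*

- *If $y$ precedes $z$, then at time $2$ and for $B=k^3$ we pack $k$ instead of $k^2$.*
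- *If a unit item precedes $y$, then at the end and for $B=1$ we pack $1$ instead of $k$.*
- *Otherwise $N_1=z$, and at the end and for $B=k^3$ we pack $k^2$ instead of $k^3$.*

If both assumptions are dropped, randomization does not help even for a fixed instance (Kawase et al. 2019). We include an example for completeness.

**Example 3** (arbitrary capacities, no discarding). *Let $f$ be modular, and let item $i\in\{1,\dots,k\}$ have weight $k+i$ and value $k^i$. Some item $i$ comes first with probability at most $1/k$. For $B=k+i$, no item other than the first is packed. The expected value is thus at most $2k^{i-1}$, while the optimum is $k^i$.*

Under both assumptions, there is still a loss compared with fixed instances. The next proof combines the idea behind the bound $\frac12$ of Disser et al. (2017) with a late duplicate of the packed item.

**Theorem 1.** *No deterministic insertion rule is $\alpha$-robust for reasonable capacities with discarding if $\alpha>\frac13$. This holds already for weighted coverage functions.*

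*Proof.* Fix $q\in(0,1)$ and an integer $k$ with $q^k\le\frac13$. In round $i=0,\dots,k$, two items of value $q^i$ and weight $3-\frac ik$ arrive. On these items $f$ is modular.

Suppose that after every round the first item of the policy belongs to that round. Then at the end, for $B=3$, we pack only an item of value $q^k\le\frac13$, while the optimum is $1$.

Otherwise, stop after the first round $i\ge1$ for which this fails. The first item $x$ of the policy then belongs to round $i-1$. Now let a duplicate $z$ of $x$ of weight $\frac1{2k}$ arrive. That is, a set earns the value $q^{i-1}$ of $x$ once if it contains $x$ or $z$.

The capacity $B=2(3-\frac ik)+\frac1{2k}$ is reasonable. Wherever $z$ is inserted, both $x$ and $z$ are packed. No further item fits, because $w_x+3-\frac ik>B$. So we pack $q^{i-1}$, whereas $z$ and the two items of round $i$ fit together and have value $(1+2q)q^{i-1}$. Let $q\to1$. □

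Finally, submodularity cannot be relaxed to fractional subadditivity.

**Example 4.** *Let all weights be $1$, let $B=k$, and let $f(X)=\max_g|X\cap G_g|$ for $k^2$ disjoint groups $G_g$, all initially open. Fix a deterministic rule. In each of $k$ rounds, one item of every open group arrives. Afterwards, every group with an item in the first $k$ positions is closed.*

*An item outside these positions never enters them, so the final packing has at most one item per group and value $1$. At most $k$ groups are closed per round. Hence some group receives $k$ items, and the optimum is $k$.*

## 3. Maintaining a universal policy for reasonable capacities with discarding.

### 3.1. From the greedy order to levels.

We replace the position of an item in the greedy order by a number that is fixed on arrival. Let $r>1$ be a parameter.

**Definition 5.** *Recursively, let $L_l^t=\{i\in I_t\colon\lambda(i)\ge l\}$ for $l\in\mathbb Z$, and let the **level** $\lambda(e_t)$ be the largest integer $l$ with*
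$$f(e_t\mid L_l^{t-1})\ge r^l\,w_{e_t}.$$
*If there is no such integer, let $\lambda(e_t)=-\infty$. Put $v(i)=r^{\lambda(i)}w_i$, where $r^{-\infty}=0$.*

Note that $v(i)\le f(i)$. There are at most $t$ distinct sets $L_l^{t-1}$, so $O(t)$ evaluations of $f$ determine $\lambda(e_t)$. We write $L_l$ for $L_l^t$ if $t$ is clear.

**Lemma 1.** *For every time $t$ and every $l\in\mathbb Z$, the following hold.*

(i) *$f(\mathrm{Opt}_t^B)\le f(L_l)+r^lB$ for all $B\ge 0$.*

(ii) *Let all items of $Y$ have level $l$, and let all items of $X\subseteq L_{l+1}$ arrive before all items of $Y$. Then $f(X\cup Y)\ge f(X)+r^lw(Y)$.*

(iii) *If $\emptyset\ne X\subseteq L_{l+1}$, then $(r-1)\,r^lw(X)\le f(X)-r^l\min_{i\in X}w_i$.*

*Proof.* Every $o\in I_t\setminus L_l$ failed the test for level $l$ on arrival. By submodularity, $f(o\mid L_l)<r^lw_o$. Summing over $o\in\mathrm{Opt}_t^B\setminus L_l$ gives (i).

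For (ii), add the items of $Y$ to $X$ in order of arrival. When $e$ is added, the current set lies in $L_l^{\tau(e)-1}$. So the value grows by at least $r^lw_e$.

For (iii), let $l+k$ be the highest level in $X$. By (ii), the items of $X$ of level $l+i$ weigh at most $r^{-l-i}f(X)$ in total. Summing over $i=1,\dots,k$ gives $(r-1)r^lw(X)\le(1-r^{-k})f(X)$. An item of level $l+k$ shows that $r^{-k}f(X)\ge r^l\min_{i\in X}w_i$. □

Sorting by level is an insertion rule, but it fails when a few light items block a heavy and valuable one. As in earlier work, we call the endangered items swap items. Here this status depends on time.

**Definition 6.** *An item $y\in I_t$ of finite level is a **swap item at time $t$** if $v(y)>f(L^t_{\lambda(y)+1})$. We write $a\prec b$ if $(\lambda(a),w_a,\tau(a))$ is lexicographically smaller than $(\lambda(b),w_b,\tau(b))$.*

An item can lose the status of a swap item, but it can never regain it.

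### 3.2. Inserting by level.

**Algorithm 1:**

**Input:** The policy $N=N^{t-1}$ and the new item $e=e_t$.
**Output:** The policy $N^t$.

1. Compute $\lambda(e)$
2. $A\leftarrow$ the longest prefix of $N$ all of whose items are $\succ e$
3. **if** $t>1$, $\lambda(N_1)<\lambda(e)$ and $N_1$ is a swap item at time $t$ **then** insert $e$ directly behind $N_1$
4. **else if** $e$ is a swap item at time $t$ and $A$ has no item of level $\lambda(e)$ **then** insert $e$ in front of $N$
5. **else** insert $e$ directly behind $A$ (in front of $N$ if $A$ is empty)

Line 3 addresses the difficulty seen in Example 1. A swap item at the front cannot be moved back later, so items of higher level must eventually be inserted before it. The algorithm first collects such items *behind* it, until they are worth enough to replace it. If the former swap item is later blocked and discarded, this reserve is available for packing.

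**Theorem 2.** *For $r=\varphi^2$, Algorithm 1 is $\frac1{2+\varphi^4}$-robust for reasonable capacities with discarding.*

The proof uses two properties of $N^t$, which hold for every $r>1$. The first bounds the value of the items that are placed too far back for their level.

**Lemma 2.** *Let $b\in I_t$, and let $M\ne\emptyset$ be a set of items that lie behind $b$ in $N^t$ and have level greater than $\lambda(b)$. Then there is a time $s\le\max_{i\in M\cup\{b\}}\tau(i)$ such that $y=N_1^s$ satisfies $y\preceq b$ and $f(M)<v(y)$. In particular, $\lambda(b)$ is finite and*
$$f(M)<\max\{v(b),\ r^{\lambda(b)-1}W_t\}.\tag{1}$$

*Proof.* Let $b$ precede $a$, let $\lambda(b)<\lambda(a)$, and put $u=\max\{\tau(a),\tau(b)\}$. We show by induction on $u$ that there is a time $s$ with $\tau(a)\le s\le u$ at which $N_1^s$ is a swap item and $N_1^s\preceq b$.

Suppose that $a$ arrives at time $u$. It is inserted behind an item $b\prec a$, which happens only in Line 3. So $b=N_1^u$ is a swap item, and $s=u$ works.

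Suppose that $b$ arrives at time $u$. If it is inserted in Line 4, then again $s=u$ works. Otherwise, let $b'$ be the item of $N^u$ directly before $b$ (for Line 3) or directly behind $b$ (for Line 5). In both cases $b'\prec b$. Hence $\lambda(b')<\lambda(a)$, and $b'$ precedes $a$. The induction hypothesis for $b'$ and $a$ provides $s$.

Now apply this to the item $a\in M$ that arrived last, and put $y=N_1^s$. Then $M\subseteq L^s_{\lambda(y)+1}$, and so $f(M)<v(y)$. Finally, $y\preceq b$ implies that either $\lambda(y)=\lambda(b)$ and $w_y\le w_b$, or $\lambda(y)\le\lambda(b)-1$. This gives (1). □

The second property bounds the weight of an item that is not placed too far back. It is proved in Appendix A.1.

**Lemma 3.** *Let $b\ne N_1^t$ have finite level $j$, and let all predecessors of $b$ in $N^t$ have level at least $j$.*

(i) *If no predecessor has level $j$, then $b$ is not a swap item at time $t$.*

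(ii) *Otherwise, some predecessor of level $j$ is at least as heavy as $b$.*

*Proof of Theorem 2.* Fix $t$ and $B\ge W_t$, and let $N=N^t$. The set $Q=K(N,B)$ is nonempty, and we may assume $Q\ne I_t$. Let $x$ be the item directly behind $Q$, so that
$$B<w(Q)+w_x.\tag{2}$$

Let $j$ be the lowest level in $Q\cup\{x\}$. If $j=-\infty$, then $Q$ contains all items of finite level by Lemma 2. Then $Q$ is optimal, by Lemma 1(i) with $l\to-\infty$. Otherwise, multiply $B$ and all weights by $r^j$. This lowers all levels by $j$ and does not affect the policies. So we may assume $j=0$.

Put $E=E(N,B)$, $P=f(E)$, $M=L_1\setminus E$ and $m=f(M)$. By Lemma 1(i),
$$f(\mathrm{Opt}_t^B)\le f(L_1)+rB\le P+m+rB.$$
As $r^2=\varphi^4$, it suffices to show that $m\le P$ and $B\le rP$.

We have $r-1=\varphi$ and $1-\frac1r=\frac1\varphi$. Lemma 1(iii) gives
$$w(E\cap L_0)\le\varphi P\qquad\text{and}\qquad w(E\cap L_1)\le P/\varphi.\tag{3}$$
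Moreover, a packed item of level $0$ weighs at most $P$, and an item of $M$ weighs at most $m/r$.

**Case 1:** $m\le B/r$. Here it is enough to show $B\le rP$. We use (2) and (3).

- If $\lambda(x)>0$, then $x\in M$, and so $B<\varphi P+m$.
- If $\lambda(x)=0$ and $Q\subseteq L_1$, then $x$ is not a swap item by Lemma 3(i). Hence $w_x\le f(L_1)\le P+m$, and $B<P/\varphi+P+m=\varphi P+m$.
- If $\lambda(x)=0$ and $Q\not\subseteq L_1$, then $w_x\le P$ by Lemma 3(ii), and $B<\varphi P+P=rP$.

In the first two situations $B<\varphi P+B/r$, which also yields $B<rP$.

**Case 2:** $m>B/r$. Let $a$ be the first item of $M$ in $N$. Let $b$ be any predecessor of $a$ with $\lambda(b)\le0$. Such a predecessor exists in $Q\cup\{x\}$.

Since $r^{\lambda(b)-1}W_t\le B/r<m$, inequality (1) gives $m<v(b)$. This excludes $\lambda(b)<0$, for then $v(b)\le B/r$. Thus all predecessors of $a$ lie in $L_0$, and those of level $0$ weigh more than $m$. In particular, $m<B$.

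Let $E'$ be the set of packed predecessors of $a$. Since $a$ is discarded, $B<w(E')+m/r$.

- If $E'$ contains an item of level $0$, then $m<P$, and (3) gives $B<\varphi P+P/r\le rP$.
- Otherwise, (3) gives $B<P/\varphi+B/r$. Hence $m<B<P$. □

## 4. Arrivals by weight and universal policies for arbitrary capacities.

Examples 1 and 2 rely on light items that arrive after a heavy one. If this does not happen, Algorithm 1 needs no discarding and has a better guarantee.

**Theorem 3.** *If the items arrive in order of non-decreasing weight, then Algorithm 1 with $r=\varphi$ is $\frac1{1+\varphi^3}$-robust for reasonable capacities without discarding. Here $\frac1{1+\varphi^3}=\frac{3-\sqrt5}4$.*

*Proof.* Line 3 never inserts an item. Indeed, if $-\infty<\lambda(N_1)<\lambda(e)$, then $f(L^t_{\lambda(N_1)+1})\ge v(e)>v(N_1)$. So every new item $e$ is inserted before all items of level at most $\lambda(e)$, as these are $\prec e$. Consequently,
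$$\text{if } b \text{ precedes } a \text{ and } \lambda(b)\le\lambda(a),\text{ then } \tau(b)>\tau(a).\tag{4}$$

Fix $t$ and $B\ge W_t$. Define $Q$ and $x$ as in the proof of Theorem 2. As there, we may assume that the lowest level in $Q\cup\{x\}$ is $0$. Let $p$ be the last item of level $0$ in the prefix $Q\cup\{x\}$, and put
$$P=f(Q),\quad X=Q\cap L_1,\quad Y=Q\setminus L_1,\quad M=L_1\setminus Q,\quad m=f(M).$$

All of $M$ lies behind $p$. By (4), the items of $M$ arrived before $p$, and those of $Y$ arrived no earlier than $p$. As $x=p$ or $x\in M$, we get $w_x\le w_p$.

If $M\ne\emptyset$, Lemma 2 with $b=p$ provides a time $s\le\tau(p)$ and the item $y=N_1^s$ with $\lambda(y)\le0$ and $m<v(y)\le w_y\le w_p$. So $m\le w_p$ in any case. Lemma 1(i) and (2) yield
$$f(\mathrm{Opt}_t^B)\le f(X)+m+\varphi\,\bigl(w(X)+w(Y)+w_p\bigr).\tag{5}$$

The items of $X'=\{i\in X\colon w_i<w_p\}$ arrived before $p$. Thus, by Lemma 1(ii),
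$$f(X')+w(Y)\le P.\tag{6}$$
We distinguish three cases and use $\frac1{r-1}=\varphi$.

**Case 1:** $Y=\emptyset$. Then $Q=X$ and $p=x$, and Lemma 3(i) gives $w_p\le f(L_1)\le P+m$.

Every item of $Q$ weighs at least $m$. This is trivial if $M=\emptyset$. Otherwise $y\notin Q$, so all items of $Q$ precede $y=N_1^s$. They therefore arrived after time $s$ and weigh at least $w_y>m$.

By Lemma 1(iii), $w(X)\le\varphi(P-m)$. The right-hand side of (5) is thus at most
$$P+m+\varphi^2(P-m)+\varphi(P+m)=(1+\varphi^3)P.$$

**Case 2:** $Y\ne\emptyset$ and $P<\varphi w_p$. Every item of $X$ weighs at most $P/\varphi<w_p$, so $X=X'$. Further, $m\le w_p\le w(Y)$ and $w(X)\le\varphi f(X)$. By (6), the right-hand side of (5) is at most
$$(1+\varphi^2)f(X)+(1+2\varphi)\,w(Y)\le\varphi^3P.$$

**Case 3:** $P\ge\varphi w_p$. Let $k\ge1$ be the largest integer with $\varphi^kw_p\le P$.

An item of $X$ of level greater than $k$ weighs at most $\varphi^{-k-1}P<w_p$, and hence lies in $X'$. By Lemma 1(iii), these items weigh at most $\varphi^{1-k}f(X')\le f(X')$ in total. By Lemma 1(ii), the other items of $X$ weigh at most
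$$\sum_{l=1}^k\varphi^{-l}P=\varphi(1-\varphi^{-k})P\le\varphi(P-w_p).$$
With (6) we obtain $w(X)+w(Y)\le\varphi^2P-\varphi w_p$. The right-hand side of (5) is at most
$$P+w_p+\varphi^3P-\varphi^2w_p+\varphi w_p=(1+\varphi^3)P.\qquad\square$$

For a fixed instance, we may choose the arrival order ourselves. The resulting policy even tolerates two unknown parameters: the capacity $B$, and a limit $D\le B$ on the weight of a single item.

**Corollary 1.** *For every instance with $n$ items, one can deterministically compute, with $O(n^2)$ evaluations of $f$, a universal policy $N$ such that for all $0\le D\le B$,*
$$f\bigl(K(N|_{I^D},B)\bigr)\ \ge\ \tfrac{3-\sqrt5}4\,\max\{f(X)\colon X\subseteq I^D,\ w(X)\le B\}.$$
*In particular, packing with discarding according to $N$ achieves $\frac{3-\sqrt5}4$ times the optimum for every capacity.*

*Proof.* Give the items to Algorithm 1 with $r=\varphi$ in order of non-decreasing weight, and let $N=N^n$. If $I^D\ne\emptyset$, then $I^D=I_t$ for some $t$. We have $N|_{I^D}=N^t$ and $B\ge W_t$, so Theorem 3 applies. For the last claim, take $D=B$. Items heavier than $B$ are always discarded, so $E(N,B)\supseteq K(N|_{I^B},B)$. □

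## 5. Randomized insertion rules under one assumption.

One random choice, made before the first arrival, overcomes Examples 1 and 2. Let the *value rule* keep the items sorted by non-increasing $f(i)$. Let the *level rule* keep them sorted by non-increasing level, with $r=2$. Both put earlier arrivals first in case of ties, and so both are insertion rules.

**Theorem 4.** *Following the level rule with probability $\frac57$, and the value rule otherwise, is $\frac17$-robust for reasonable capacities without discarding.*

*Proof.* Fix $t$ and $B\ge W_t$. The value rule packs at least $V=\max_{i\in I_t}f(i)$. Let $Q$ be the prefix packed by the level rule, and let $P=f(Q)$. If $Q$ contains all items of finite level, it is optimal by Lemma 1(i).

Otherwise, the next item $x$ has a finite level $j$, and $L_{j+1}\subseteq Q\subseteq L_j$. By Lemma 1(iii), $2^jB<2^jw(Q)+v(x)\le2P+V$. Lemma 1(i) gives $f(\mathrm{Opt}_t^B)\le P+2^{j+1}B\le5P+2V$. □

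For arbitrary capacities the levels must be changed. An item may have received a low level because of an earlier substitute that is too heavy for the knapsack. We therefore test a new item only against items up to a suitable weight. Powers of two may have negative exponents.

**Definition 7.** *For a new item $e$, an integer $l$ and $c>0$, let $T_{l,c}(e)$ be the set of earlier items of weight at most $c$ and modified level at least $l$. Let $c_l(e)$ be the smallest power of two $c\ge w_e$ with $w(T_{l,c}(e))\le2c$. The **modified level** of $e$ is the largest integer $l$ with*
$$f\bigl(e\mid T_{l,c_l(e)}(e)\bigr)\ge2^lw_e,$$
*and $c_l(e)$ for this $l$ is the **reach** of $e$. If there is no such $l$, the modified level is $-\infty$. The **modified level rule** sorts by non-increasing modified level, with earlier arrivals first in case of ties.*

**Theorem 5.** *Following the modified level rule with probability $\frac{19}{24}$, and the value rule otherwise, is $\frac1{24}$-robust for arbitrary capacities with discarding.*

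The proof is given in Appendix A.2.

## 6. Conclusion.

A universal policy for a monotone submodular function can be maintained without ever reordering its items, at the loss of a constant factor. For arbitrary arrival orders, deterministic rules can do so exactly if the capacity is reasonable and discarding is allowed. Randomized rules can do so exactly if at least one of these assumptions holds.

The best constants remain open. For deterministic rules with reasonable capacities and discarding, the best factor lies between $0.112$ and $\frac13$. For arrivals by weight, with reasonable capacities and no discarding, it lies between $0.190$ and $\frac12$. The latter upper bound follows from the proof of Corollary 1 and the bound of Disser et al. (2017).

## References

Badanidiyuru, A., B. Mirzasoleiman, A. Karbasi, and A. Krause (2014). "Streaming submodular maximization: massive data summarization on the fly." In: *Proceedings of KDD 2014*.

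Buchbinder, N., M. Feldman, and R. Schwartz (2015). "Online submodular maximization with preemption." In: *Proceedings of SODA 2015*. arXiv:1501.05801.

Chan, T-H. H., Z. Huang, S. H.-C. Jiang, N. Kang, and Z. G. Tang (2017). "Online submodular maximization with free disposal: randomization beats 1/4 for partition matroids." In: *Proceedings of SODA 2017*. arXiv:1610.07770.

Disser, Y., M. Klimm, N. Megow, and S. Stiller (2017). "Packing a knapsack of unknown capacity." In: *SIAM Journal on Discrete Mathematics* 31.3, pp. 1477–1497.

Han, X., Y. Kawase, and K. Makino (2015). "Randomized algorithms for online knapsack problems." In: *Theoretical Computer Science* 562.

Iwama, K. and G. Zhang (2010). "Online knapsack with resource augmentation." In: *Information Processing Letters* 110.

Kawase, Y., H. Sumita, and T. Fukunaga (2019). "Submodular maximization with uncertain knapsack capacity." In: *SIAM Journal on Discrete Mathematics* 33.3, pp. 1121–1145.

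Kazemi, E., M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, and A. Karbasi (2019). "Submodular streaming in all its glory: tight approximation, minimum memory and low adaptive complexity." In: *Proceedings of ICML 2019*.

Klimm, M. and M. Knaack (2022). "Maximizing a submodular function with bounded curvature under an unknown knapsack constraint." In: *APPROX/RANDOM 2022*. LIPIcs 245, 49:1–49:19.

Münch, S., S. Raach, and S. de Vries (n.d.). "On packing a submodular knapsack of unknown capacity." Manuscript, Trier University.

Navarra, A. and C. M. Pinotti (2017). "Online knapsack of unknown capacity: how to optimize energy consumption in smartphones." In: *Theoretical Computer Science* 697, pp. 98–109.

Wolsey, L. A. (1982). "Maximising real-valued submodular functions: primal and dual heuristics for location problems." In: *Mathematics of Operations Research* 7.3, pp. 410–425.

Zhang, G., N. Tatti, and A. Gionis (2023). "Ranking with submodular functions on the fly." arXiv:2301.06787.

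## A. Appendix.

### A.1. Proof of Lemma 3.

*Proof.* We use induction on $t$. Let $e=e_t$.

Suppose that $b=e$. It is not the first item and has no predecessor of lower level, so it was inserted in Line 5. Its predecessors form $A$. If $A$ contains an item of level $j$, that item is $\succ e$ and thus at least as heavy as $e$. Otherwise, $e$ is not a swap item, since Line 4 did not apply.

Now let $b\ne e$. If $b$ has a predecessor of level $j$ in $N^{t-1}$, then (ii) holds by induction. So assume that all its predecessors in $N^{t-1}$, if there are any, have level greater than $j$.

Suppose that $e$ precedes $b$ and has level $j$. If we had $e\prec b$, then $b$ would belong to $A$. Neither Line 3 nor Line 4 would apply, and Line 5 would put $e$ behind $b$. Hence $e\succ b$, so $w_e\ge w_b$, and (ii) holds.

It remains to consider the case that all predecessors of $b$ in $N^t$ have level greater than $j$. If $b\ne N_1^{t-1}$, then $b$ is not a swap item at time $t-1$ by induction, and hence not at time $t$. If $b=N_1^{t-1}$, then $e$ was put in front of $b$ although $\lambda(b)<\lambda(e)$. As Line 3 did not apply, $b$ is not a swap item at time $t$. □

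### A.2. Proof of Theorem 5.

*Proof.* In this proof, "level" means modified level. Fix $t$ and $B$. Items heavier than $B$ are always discarded, so we delete them from both policies. We may assume that some item remains. The value rule packs at least the largest value $V$ of a remaining item.

Let $c$ be the power of two with $c\le B<2c$. In the policy of the modified level rule, let $Q$ be the longest prefix that has total weight at most $B$ and consists of items of finite level and weight at most $c$. All of $Q$ is packed. With $P=f(Q)$, it suffices to show
$$f(\mathrm{Opt}_t^B)\le19P+5V.$$

**Step 1.** *The set $X$ of items of level $l$ in $Q$ satisfies $2^lw(X)\le\frac92P$.*

Let $X\ne\emptyset$, and let $D$ be the largest weight in $X$. Then $2^lD\le P$.

Suppose that every item of a set $G\subseteq X$ has reach at least the largest weight in $G$. Then each $e\in G$ passed its test against a set that contains all earlier items of $G$. Hence $2^lw(G)\le f(G)\le P$. This applies to the set of items of $X$ with reach at least $D$. For each power of two $d$, it also applies to the set $G_d$ of items of $X$ with reach exactly $d$.

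In addition, $w(G_d)\le3d$. Indeed, if $e$ is the last arrival in $G_d$, then $G_d\setminus\{e\}\subseteq T_{l,d}(e)$. This set weighs at most $2d$, and $w_e\le d$.

We use the first bound for the items with reach at least $D$ and for the two largest powers $d<D$. We use the second bound for the smaller powers, whose sum is less than $D/2$. This gives $2^lw(X)\le3P+\frac32\,2^lD\le\frac92P$.

**Step 2.** *If $Q$ contains all items of level at least $l$ and weight at most $c$, then $f(\mathrm{Opt}_t^B)\le P+V+2^lB$.*

Let $o\in I_t\setminus Q$ with $w_o\le c$. Its level is less than $l$. We have $T_{l,c}(o)\subseteq Q$ and $w(Q)<2c$, so $c_l(o)\le c$. Thus $o$ failed the test for level $l$ against a subset of $Q$, and $f(o\mid Q)<2^lw_o$. Since $c>B/2$, at most one item of $\mathrm{Opt}_t^B$ is heavier than $c$, and its value is at most $V$. The claim follows by submodularity.

**Step 3.** If no item of finite level follows $Q$, then Step 2 applies to every $l$, and $f(\mathrm{Opt}_t^B)\le P+V$.

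Otherwise, let $x$ be the item directly behind $Q$, and let $j$ be its level. Then $2^jw_x\le V$. All levels in $Q$ are at least $j$, so summing Step 1 over them gives $2^jw(Q)\le9P$. By the choice of $Q$, either $w_x>c>B/2$ or $w(Q)+w_x>B$. In both cases,
$$2^jB\le2^j\bigl(w(Q)+2w_x\bigr)\le9P+2V.$$
Step 2 with $l=j+1$ now gives $f(\mathrm{Opt}_t^B)\le P+V+2(9P+2V)=19P+5V$. □
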